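# An isoperimetric inequality for closed conducting sheets in plasmonic crystals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close the effective permittivity of a plasmonic crystal can be brought to that of its host by deforming a closed conducting sheet while keeping the enclosed volume. The material parameters are constant scalars, and the host fills both sides of the sheet. In three dimensions we prove an explicit positive lower bound on the deviation, for lossy and for dielectric sheets, in which the geometry enters only through the volume. For an isolated inclusion bounded by a lossless dielectric sheet we prove a sharp inequality of Pólya–Szegő type: if the dimensionless sheet strength $s$ is below an absolute constant, the ball uniquely minimizes the mean polarizability among inclusions of the same volume and of any topology. For the same sheets in a cubic lattice with volume fraction $f$, the Maxwell Garnett formula is a lower bound up to $O(s^3f^{10/3})$. A restriction on $s$ is necessary, since the isolated ball is not optimal for $s>6/5$. In two dimensions there is no positive lower bound, and the continuous regularized cost functional of Bezbaruah, Maier and Wollner has no minimizer when the reference inclusion is a disk and the target is the host. The main tool is a Lipschitz modification of the Brenier map.

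## 1. Introduction

A periodic arrangement of two-dimensional conducting sheets can change the optical response of a dielectric substantially, and the change depends on the shape of the sheets. Bezbaruah, Maier and Wollner [3] use this dependence for design. They deform a reference inclusion so that the effective permittivity approaches a given target, and they penalize deformations that change volume. Their theory is three-dimensional and their computations are two-dimensional. They observe that some targets appear to be out of reach.

We study the simplest target, the permittivity of the host itself. Can a volume-preserving deformation hide the inclusion? If it cannot, which shape is least visible? Our objectives are to

- bound the deviation from the host in three dimensions by the enclosed volume alone;
- identify the optimal shape for weak dielectric sheets, and show that it changes for strong ones;
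- show that in two dimensions the inclusion can be hidden to any accuracy at arbitrarily small regularization cost.

### 1.1. Microscopic model

Let $d\in\{2,3\}$. An *inclusion* $D\subset\mathbb R^d$ is the image of a nonempty, bounded, smooth open set under a bi-Lipschitz homeomorphism of $\mathbb R^d$. Neither $D$ nor $\Sigma=\partial D$ has to be connected. The sheet $\Sigma$ has a constant scalar conductivity $\sigma$, and the medium on both sides has a constant scalar permittivity $\varepsilon\ne0$. At frequency $\omega$ we set
$$
z=\frac{\mathrm i\sigma}{\omega\varepsilon},\qquad\text{and assume throughout that } z\in\mathbb C\setminus(-\infty,0].
$$
For $\varepsilon>0$, a lossy Drude sheet has $\operatorname{Im}z>0$ and a lossless dielectric sheet has $z>0$. The latter case also describes steady conduction with a highly conducting interface.

In the *periodic case*, $\overline D\subset Y=(0,1)^d$. The corrector $\chi=(\chi_j)$ is periodic, and $U=y+\chi$ solves the cell problem
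$$
\int_Y\nabla\chi_j\cdot\nabla\overline\varphi\,dy+z\int_\Sigma\nabla_\Sigma U_j\cdot\nabla_\Sigma\overline\varphi\,do=0\quad\text{for all test functions }\varphi, \tag{1.1}
$$
where $\nabla_\Sigma$ is the tangential gradient. The effective permittivity is $\varepsilon^{\rm eff}=\varepsilon(I+M)$, with
$$
M_{ij}=\int_Y\nabla\chi_j\cdot\nabla\overline{\chi_i}\,dy+z\int_\Sigma\nabla_\Sigma U_j\cdot\nabla_\Sigma\overline{U_i}\,do. \tag{1.2}
$$
In the *isolated case* we take $Y=\mathbb R^3$ and decaying correctors. Then $M$ is the polarization tensor of the inclusion.

For $d=3$ define the volume radius $R$, the sheet strength $s$, and the mean polarizability $\gamma$ by
$$
|D|=\tfrac{4\pi}3R^3,\qquad s=\frac zR,\qquad \gamma(D)=\frac{\operatorname{tr}M}{3|D|}.
$$
Let $f$ be the volume fraction of $D$, with $f=0$ in the isolated case. In a crystal, $\frac13\operatorname{tr}\varepsilon^{\rm eff}=\varepsilon(1+f\gamma)$.

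### 1.2. Main results

**Theorem 1.1 (A closed sheet cannot be hidden).** *Let $d=3$. For every inclusion, periodic or isolated, there are $a,b\ge0$ with*
$$
\gamma(D)=a+sb,\qquad 6a+b\ge1 .
$$
*In particular, $|\gamma(D)|$ is at least the distance from $0$ to the segment $[\frac16,s]\subset\mathbb C$, and this distance is positive.*

To state the sharp result, we introduce the Maxwell Garnett value and the Fraenkel asymmetry,
$$
\gamma_{\rm MG}=\frac{6s}{3+2s(1-f)},\qquad \mathcal F(D)=\min_{y_0}\frac{|D\,\triangle\, B_R(y_0)|}{|D|}.
$$

**Theorem 1.2 (Isoperimetric inequality).** *There are absolute constants $s_0,c,C>0$ such that the following holds for $d=3$ and real $z>0$.*

*(a) If $s\le s_0$, every inclusion, periodic or isolated, satisfies*
$$
\gamma(D)\ \ge\ \gamma_{\rm MG}+c\,s\,\mathcal F(D)^2-C\,s^3f^{10/3}.
$$

*(b) A ball, with $R\le\frac18$ in the periodic case, satisfies $\gamma_{\rm MG}\le\gamma\le\gamma_{\rm MG}+Cs^3f^{10/3}$ for every $s>0$.*

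*(c) In the isolated case, for every $s>0$, the infimum of $\gamma$ over smooth solids of revolution that are diffeomorphic to a ball and have the given volume is at most $\frac43$.*

*Consequently, among isolated inclusions of given volume, balls are the only minimizers of $\gamma$ if $s\le s_0$, and they are not minimizers if $s>\frac65$.*

For a fixed smooth shape, $\operatorname{tr}M=2z|\Sigma|+O(z^2)$, so the classical isoperimetric inequality suggests (a). This expansion is not uniform in the shape, however. Corrugations can make $|\Sigma|$ arbitrarily large while $M$ stays bounded. The quantity that $M$ does control is the area of the image surface $U(\Sigma)$, and $U$ is close to the identity only in $H^1$. We therefore need an isoperimetric inequality that survives such perturbations.

We now return to the design problem of [3]. Fix a smooth reference inclusion $\hat D$. A deformation $\hat q\in W_0^{1,\infty}(Y)^d$ is *admissible* if $\mathrm{id}+\hat q$ is a bi-Lipschitz map of $Y$ onto itself. With $D=(\mathrm{id}+\hat q)(\hat D)$, $\hat J=\det(I+\nabla\hat q)$ and $\alpha,\beta>0$, the cost is
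$$
\mathcal C(\hat q)=\tfrac12\|\varepsilon^{\rm eff}-\varepsilon^{\rm target}\|_{\rm Fr}^2+\tfrac\alpha2\|\nabla\hat q\|_{L^2}^2+\beta\int_YP(\hat J)\,dy .
$$
Here $P(J)=(J-1)^2/(4J)$ for $0<J<1$ and $P(J)=(J-1)^2/2$ for $J\ge1$.

**Theorem 1.3 (Two versus three dimensions).** *Let $\varepsilon^{\rm target}=\varepsilon I$.*

*(a) If $d=2$ and $\hat D$ is a disk, then $\inf\mathcal C=0$, even over smooth deformations with $\hat J\equiv1$. No admissible deformation attains the infimum.*

*(b) If $d=3$, then $\inf\mathcal C>0$ for every $\hat D$.*

Thus the well-posedness discussed in [3] does not include the existence of minimizers for the continuous planar problem. A bounded positive weight in the Tikhonov term changes nothing. We make no claim about the discrete functional of [3], which carries a mesh-dependent weight at the interface.

### 1.3. Past works

The cell problem (1.1) arises from the homogenization of Maxwell's equations [2, 19]. Its resonances are analyzed in [15].

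For solid inclusions without a sheet, Pólya and Szegő conjectured that the ball minimizes the trace of the polarization tensor. The inequality follows from bounds of Hashin–Shtrikman type due to Lipton and to Capdeboscq and Vogelius. Kang and Milton settled the equality case; see [12] and the references there. These bounds are void in our setting, where the bulk contrast is zero.

The closest earlier results are the bounds for highly conducting interfaces of Torquato and Rintoul [20], Lipton [16, 17], and Lipton and Talbot [18]. They use geometric information beyond the volume, such as interfacial statistics or auxiliary problems on the given geometry. Neutral inclusions with such interfaces are studied in [8]. We are not aware of an earlier positive bound in terms of the volume alone at zero bulk contrast, or of an optimality result among all shapes.

Our argument starts from Gromov's transport proof of the isoperimetric inequality, in the form used by Figalli, Maggi and Pratelli [9]. We combine it with the regularization of Lasry and Lions [14]. Testing a divergence-free field of minors against Lipschitz functions is an idea from the theory of harmonic maps [6]. The estimates of Appendix A are related to the strong quantitative isoperimetric inequality of Fusco and Julin [10]; see also the calibration approach of Hensel and Laux [11]. Balls are known to minimize small nonlocal perturbations of the perimeter [13], but those proofs use a perimeter bound, which is missing here.

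### 1.4. Paper organization

Section 2 fixes the setting and constructs the Lipschitz transport map. Section 3 proves Theorem 1.1 and Theorem 1.2(a),(b). Section 4 treats corrugated inclusions and proves the remaining statements. We conclude in Section 5. Two stability estimates are proved in Appendices A and B.

## 2. Problem description

### 2.1. Background: the cell problem

In the periodic case, (1.1) is posed on periodic $H^1$ functions with trace in $H^1(\Sigma)$, modulo constants. In the isolated case we require $\varphi\in L^6$, $\nabla\varphi\in L^2$, and the same trace condition. Since $0\notin[1,z]$, the Lax–Milgram lemma gives a unique solution.

Except in Section 4.2, we take $d=3$ and dilate by $1/R$. Then $|D|=|B|=4\pi/3$, where $B$ is the unit ball. The parameter $z$ becomes $s$, and $Y$ becomes a torus of side $\ell$ with $f=|B|/\ell^3$. The isolated case is $\ell=\infty$. By (1.2),
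$$
\gamma=a+sb,\qquad a=\frac1{4\pi}\int_Y|\nabla\chi|^2,\qquad b=\frac1{4\pi}\int_\Sigma|\nabla_\Sigma U|^2 . \tag{2.1}
$$
For real $s>0$, the Dirichlet principle gives $4\pi\gamma=\min\mathcal E$ over real fields, where
$$
\mathcal E(\chi)=\int_Y|\nabla\chi|^2+s\int_\Sigma|\nabla_\Sigma(y+\chi)|^2 .
$$
Matrices carry the Frobenius norm. Unless stated otherwise, $C$ and $O(\cdot)$ involve only absolute constants.

### 2.2. The area of the image surface

Let $U\in H^1(D;\mathbb R^3)$ have its trace in $H^1(\Sigma)$. Let $\tau_1,\tau_2$ be an orthonormal tangent frame such that $\tau_1\times\tau_2=\nu$ is the outer normal. Set
$$
m=\partial_{\tau_1}U\times\partial_{\tau_2}U,\qquad \mathcal A(U)=\int_\Sigma|m|\,do .
$$

**Lemma 2.1.** *We have $\int_\Sigma|\nabla_\Sigma U|^2\ge2\mathcal A(U)$. Moreover, for every Lipschitz vector field $\zeta$,*
$$
\int_\Sigma\zeta\cdot m\,do=\int_D\operatorname{cof}\nabla U:\nabla\zeta\,dy . \tag{2.2}
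$$

*Proof.* The inequality holds pointwise. For smooth $D$ and $U$, the rows of $\operatorname{cof}\nabla U$ are divergence free and $(\operatorname{cof}\nabla U)\nu=m$, which gives (2.2). Both sides are continuous in the norm of $H^1(D)\cap H^1(\Sigma)$, in which smooth maps are dense. Finally, (2.2) is Stokes' formula for the form $\sum_{\rm cyc}\zeta_1\,dU_2\wedge dU_3$, so it is invariant under bi-Lipschitz changes of variables. ∎

We will use the expansion
$$
\operatorname{cof}(I+V)=I+(\operatorname{tr}V)I-V^T+\operatorname{cof}V . \tag{2.3}
$$

### 2.3. A Lipschitz transport map

We recall the theorems of Brenier and McCann [5; 21, Chapters 2 and 4]. There is a convex function $u_0$ on $\mathbb R^3$ such that $T=\nabla u_0$ is, up to null sets, a measure-preserving bijection from $D$ to $B$. Its Alexandrov Hessian satisfies $\det\nabla^2u_0=1$ a.e. in $D$. Since the target is $B$, we may take $u_0$ to be $1$-Lipschitz.

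We cannot insert $T$ into (2.2), because $\operatorname{cof}\nabla U$ is only integrable and $\nabla T$ may be unbounded. The next lemma caps the gradient. For $L\ge3$ it keeps the inequality $\operatorname{div}T\ge3$, on which Gromov's proof rests.

**Lemma 2.2.** *Let $L>0$. There is a Lipschitz map $\phi:\mathbb R^3\to\overline B$ whose gradient $H=\nabla\phi$ is symmetric with $0\le H\le LI$, and such that at almost every point of $D$ at least one of the following holds:*

*(i) $\phi=T$ and $\det H=1$;*

*(ii) the largest eigenvalue of $H$ equals $L$.*

*Proof.* Define
$$
u^+(x)=\sup_{\xi}\big\{u_0(x+\xi)-\tfrac L2|\xi|^2\big\},\qquad u(y)=\inf_x\big\{u^+(x)+\tfrac L2|x-y|^2\big\}.
$$
The function $u^+$ is finite, and it is convex and $1$-Lipschitz as a supremum of such functions. Its Moreau envelope $u$ is therefore convex, $1$-Lipschitz and $C^{1,1}$, with $0\le\nabla^2u\le LI$. Set $\phi=\nabla u$.

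Let $g=\frac L2|y|^2-u_0$. Expanding the squares gives $u^+(x)=g^*(Lx)-\frac L2|x|^2$, where $g^*$ is the Legendre transform. Hence
$$
u=\tfrac L2|y|^2-g^{**}\ \ge\ u_0 .
$$

Almost every point of $D\cap\{u=u_0\}$ is a density point of this set at which both functions have second-order Taylor expansions. The two expansions agree there, which gives (i).

Suppose that $u(y)>u_0(y)$, that is, $g^{**}(y)<g(y)$. Since $g$ is continuous and superlinear, there is a finite convex combination $y=\sum\lambda_iy_i$ with $\lambda_i>0$ and $g^{**}(y)=\sum\lambda_ig(y_i)$. The points $y_i$ are not all equal to $y$. The function $g^{**}$ is affine on their convex hull, which contains a segment centered at $y$. The second derivative of $u$ along this segment is $L$. This gives (ii) wherever $H$ exists. ∎

## 3. Lower bounds and optimality of the ball

At a given point we work in an orthonormal eigenbasis of $H$, with eigenvalues $h_i$. For a real matrix $V$, let $V_{(i)}$ be the submatrix obtained by deleting row $i$ and column $i$. Then
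$$
\operatorname{cof}V:H=\sum_ih_i\det V_{(i)},\qquad \sum_i|V_{(i)}|^2\le2|V|^2 . \tag{3.1}
$$

### 3.1. A bound for all sheets

*Proof of Theorem 1.1.* Take $L=3$ in Lemma 2.2. In both alternatives $\operatorname{tr}H\ge3$. Every real $2\times2$ matrix $A$ satisfies
$$
2\det(I+A)-1+|A|^2=(1+\operatorname{tr}A)^2+(A_{12}-A_{21})^2\ge0 .
$$
Hence, by (3.1),
$$
2\operatorname{cof}(I+V):H\ge\sum_ih_i\big(1-|V_{(i)}|^2\big)\ge3-6|V|^2\quad\text{a.e. in }D.
$$
Apply Lemma 2.1 to $\operatorname{Re}U$ with $\zeta=\phi$. Since $|\phi|\le1$,
$$
4\pi b\ \ge\ 2\mathcal A(\operatorname{Re}U)\ \ge\ 3|D|-6\int_D|\nabla\operatorname{Re}\chi|^2\ \ge\ 4\pi(1-6a).
$$
Thus $6a+b\ge1$. By (2.1), $\gamma/(6a+b)$ is a convex combination of $\frac16$ and $s$. ∎

### 3.2. An isoperimetric inequality that is stable in $H^1$

From now on, $\phi$ is the map of Lemma 2.2 with $L=4$. Let $v\in H^1(D;\mathbb R^3)$ have its trace in $H^1(\Sigma)$, and let $m$ be associated with the map $y+v$. We introduce three nonnegative defects and their sum,
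$$
\delta=\int_D(\operatorname{tr}H-3),\qquad X=\int_\Sigma\big(|m|-\phi\cdot m\big),\qquad\kappa=\int_D|\nabla v|^2,\qquad\Theta=\delta+X+\kappa .
$$

**Lemma 3.1.** *We have*
$$
\int_D|H-I|^2\le11\,\delta,\qquad |D\cap\{\phi\ne T\}|\le\delta, \tag{3.2}
$$
*and*
$$
\mathcal A(y+v)\ \ge\ 4\pi+2\int_D\operatorname{div}v+\tfrac12\Theta-15\kappa . \tag{3.3}
$$

*Proof.* Let $K=H-I$. In alternative (i), since $0<h_i\le4$,
$$
\operatorname{tr}K=\sum_i(h_i-1-\log h_i)\ge\tfrac18|K|^2 .
$$
In alternative (ii), with $h_1=4$, we have $\operatorname{tr}K=1+h_2+h_3\ge1$ and $|K|^2\le11+2(h_2+h_3)$. In both cases $|K|^2\le11\operatorname{tr}K$, and (3.2) follows.

By (2.3),
$$
\operatorname{cof}(I+V):H=3+\operatorname{tr}K+2\operatorname{tr}V+V:\big((\operatorname{tr}K)I-K\big)+\operatorname{cof}V:H .
$$
Since $\operatorname{tr}K\le9$, we have $|(\operatorname{tr}K)I-K|^2=(\operatorname{tr}K)^2+|K|^2\le20\operatorname{tr}K$. The fourth term is therefore at least $-\frac12\operatorname{tr}K-10|V|^2$. By (3.1), the last term is at least $-4|V|^2$. Set $V=\nabla v$, integrate, and use (2.2):
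$$
\mathcal A(y+v)-X\ \ge\ 4\pi+2\int_D\operatorname{div}v+\tfrac12\delta-14\kappa .
$$
This implies (3.3). ∎

Let $\Gamma=\nabla^2\Delta^{-1}$ on $Y$. This is the Fourier multiplier $\xi\otimes\xi/|\xi|^2$, taken to be zero on constants. Thus $\Gamma1_D$ is the Hessian of the Newtonian potential of $D$.

**Lemma 3.2.** *Let $8\le\ell\le\infty$. On the cell centered at the origin,*
$$
\Gamma1_B=\Gamma_0-\tfrac f3I+O\big(f^{5/3}(1+|y|)^2\big),
$$
*where $\Gamma_0=\frac13I$ in $B$ and $\Gamma_0=\frac1{3|y|^3}I-\frac{y\otimes y}{|y|^5}$ outside $B$. In particular, $|\Gamma1_B|\le C$.*

*Proof.* For $\ell=\infty$ this is Newton's formula. The periodic Green function of the unit torus has the form $-\frac1{4\pi|y|}-\frac{|y|^2}6+g(y)$, where $g$ is harmonic in $(-1,1)^3$ and has the symmetries of the cube. Thus $g$ is even and $\nabla^2g(0)$ is a trace-free multiple of $I$. It follows that $\nabla^2g=O(|y|^2)$ on $[-\frac58,\frac58]^3$. Rescale to period $\ell$, convolve with $1_B$, and use $\ell^{-5}\le f^{5/3}$. ∎

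The defect $\Theta$ controls both the distance of $D$ from a ball and the oscillation of $\Gamma1_D$ in $D$.

**Proposition 3.3.** *There is an absolute constant $C_1$ such that*
$$
\mathcal F(D)^2\le C_1\Theta, \tag{3.4}
$$
$$
\int_D\Big|\Gamma1_D-\frac{1-f}3I\Big|^2\le C_1\big(\Theta+f^{10/3}\big). \tag{3.5}
$$

These estimates are proved in Appendices A and B, respectively.

### 3.3. The sharp inequality

*Proof of Theorem 1.2(a),(b).* Set
$$
t=\frac3{3+2s(1-f)},\qquad p=2st=\gamma_{\rm MG},\qquad\text{so that}\quad p(1-f)=3(1-t).
$$
For an arbitrary real trial field $\chi$, define $v$ and $Z$ by
$$
y+\chi=t(y+v),\qquad Z=\nabla\chi+p\,\Gamma1_D .
$$
Then
$$
t\nabla v=Z-p\Big(\Gamma1_D-\frac{1-f}3I\Big). \tag{3.6}
$$
Write $\|\cdot\|$ for the norm of $L^2(Y)$. Plancherel's theorem gives $\int_Y\nabla\chi:\Gamma1_D=\int_D\operatorname{div}\chi$ and $\|\Gamma1_D\|^2=(1-f)|D|$. Since $\operatorname{div}\chi=t\operatorname{div}v-3(1-t)$, we obtain
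$$
\|\nabla\chi\|^2=\|Z\|^2-2pt\int_D\operatorname{div}v+4\pi p(1-t).
$$
With $pt=2st^2$, this yields the identity
$$
\mathcal E(\chi)-4\pi p=\|Z\|^2+st^2\Big[\int_\Sigma|\nabla_\Sigma(y+v)|^2-8\pi-4\int_D\operatorname{div}v\Big]. \tag{3.7}
$$

(a) By Lemma 2.1 and (3.3), the bracket is at least $\Theta-30\kappa$. By (3.6) and (3.5),
$$
t^2\kappa\le2\|Z\|^2+8C_1s^2t^2\big(\Theta+f^{10/3}\big).
$$
Since $t\le1$, it follows that
$$
\mathcal E(\chi)-4\pi p\ \ge\ (1-60s)\|Z\|^2+st^2(1-240C_1s^2)\,\Theta-240C_1s^3f^{10/3}.
$$
Take $s_0=\min\{1/60,(480C_1)^{-1/2}\}$. For $s\le s_0$ the first term is nonnegative and the second is at least $s\Theta/4$. Now (a) follows from (3.4).

(b) Let $D=B$. On the unit sphere, $\int_\Sigma\operatorname{div}_\Sigma v=2\int_\Sigma v\cdot\nu=2\int_B\operatorname{div}v$. The bracket in (3.7) therefore equals $\int_\Sigma|\nabla_\Sigma v|^2\ge0$, which gives the lower bound.

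For the upper bound take $\chi=-p\nabla\Delta^{-1}1_B$. Then $Z=0$. By (3.6) and Lemma 3.2, $|t\nabla v|\le Csf^{5/3}$ in $B$. Insert this into (3.7). ∎

The inequality also constrains lossy sheets. For these, $\operatorname{Im}\gamma=b\operatorname{Im}s$ measures the absorption.

**Corollary 3.4.** *There is an absolute constant $a_0>0$ such that, for every isolated inclusion and every $z\notin(-\infty,0]$, the energies in (2.1) satisfy*
$$
\sqrt{a/3}+\sqrt{b/2}\ \ge\ 1\qquad\text{whenever }0<a\le a_0 .
$$
*Equality holds for balls when $z>0$.*

*Proof.* For $a_0$ small we can write $a=3(1-t)^2$ with $t=3/(3+2s')$ and $0<s'\le s_0$. Use $\operatorname{Re}\chi$ as a trial field at strength $s'$. Theorem 1.2(a) gives
$$
a+s'b\ \ge\ \frac{6s'}{3+2s'}=3(1-t)^2+2s't^2 ,
$$
so $b\ge2t^2$. For a ball and real $s$, the minimizer in (3.7) has $Z=0$ and $\nabla v=0$ in $B$. This gives $a=3(1-t)^2$ and $b=2t^2$ with $t=3/(3+2s)$. ∎

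## 4. Corrugated inclusions

### 4.1. Strong sheets in three dimensions

*Proof of Theorem 1.2(c).* Let $D_0$ be a prolate spheroid of volume $|B|$, centered at the origin, with axis $e_3$ and profile $\varrho(y_3)$. Its Newtonian potential $\psi=\Delta^{-1}1_{D_0}$ satisfies $\partial_j\psi=Ny_j$ in $D_0$ for $j=1,2$. The classical depolarization factor $N$ tends to $\frac12$ as the spheroid becomes a needle. Take
$$
\chi=-N^{-1}(\partial_1\psi,\partial_2\psi,0).
$$
Then $y+\chi=(0,0,y_3)$ on $\overline{D_0}$. Since $\int|\nabla\partial_j\psi|^2=\int_{D_0}\partial_j^2\psi$, we have $\int|\nabla\chi|^2=2|B|/N$.

For $n\ge2$, let $D_n\subset D_0$ be the image of $D_0$ under the diffeomorphism
$$
y\mapsto(\lambda_ny_1,\lambda_ny_2,y_3),\qquad\lambda_n=1-n^{-1}\sin^2(n^2y_3).
$$
Its profile $\varrho_n=\lambda_n\varrho$ satisfies $|\varrho_n'|\to\infty$ in measure. Therefore
$$
\int_{\partial D_n}|\nabla_\Sigma(y+\chi)|^2=2\pi\int\frac{\varrho_n}{\sqrt{1+\varrho_n'^2}}\,dy_3\longrightarrow0 .
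$$
A dilation by a factor tending to $1$ restores the volume and changes both energies by factors tending to $1$. Thus $\limsup\gamma\le2/(3N)$, and this bound tends to $\frac43$ as $N\to\frac12$. Finally, $6s/(3+2s)>\frac43$ exactly when $s>\frac65$. ∎

### 4.2. The regularized design problem

*Proof of Theorem 1.3.* We work in the original unit cell.

(a) For a field $\chi$, write $E_Y=\int_Y|\nabla\chi|^2$ and $E_\Sigma=\int_\Sigma|\nabla_\Sigma(y+\chi)|^2$. Let $\chi$ be the corrector, and let $\tilde\chi$ be a real trial field with energies $\tilde E_Y$ and $\tilde E_\Sigma$. Testing (1.1) with $\chi_j-\tilde\chi_j$ gives
$$
E_Y+zE_\Sigma=\int_Y\nabla\chi:\nabla\tilde\chi+z\int_\Sigma\nabla_\Sigma(y+\chi):\nabla_\Sigma(y+\tilde\chi).
$$
The left side has modulus at least $\operatorname{dist}(0,[1,z])\,(E_Y+E_\Sigma)$. The Cauchy–Schwarz inequality then yields
$$
\|M\|_{\rm Fr}\le E_Y+|z|E_\Sigma\le C(z)\big(\tilde E_Y+\tilde E_\Sigma\big). \tag{4.1}
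$$

Let $(r,\theta)$ be polar coordinates about the center of the disk, let $r_0$ be its radius, and put $\varrho=(r^2-r_0^2)/2$. The area element is $d\varrho\,d\theta$. Fix $K>0$ and $g\in C_c^\infty(\mathbb R)$ with $g=1$ on $[-2K,2K]$. For large integers $n$, let $\Phi_n$ be the time-one map of
$$
\dot\varrho=\tfrac Kn\,g(n\varrho)\sin n\theta,\qquad\dot\theta=\tfrac Kn\,g'(n\varrho)\cos n\theta .
$$
This vector field is divergence free and Lipschitz uniformly in $n$. It is supported in an annulus whose area tends to zero. Hence $\hat q_n=\Phi_n-\mathrm{id}$ is smooth and admissible with $\hat J\equiv1$, and both $\nabla\Phi_n$ and $\nabla\Phi_n^{-1}$ tend to $I$ in $L^2$.

The map $\Phi_n$ sends the point $(r_0,\theta)$ to $(r_n(\theta),\theta)$, where $r_n^2=r_0^2+\frac{2K}n\sin n\theta$. For the trial field $\tilde\chi=\Phi_n^{-1}-\mathrm{id}$ we therefore have $\tilde E_Y\to0$ and
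$$
\tilde E_\Sigma=\int_0^{2\pi}\frac{r_0^2\,d\theta}{\sqrt{r_n^2+r_n'^2}}\longrightarrow\int_0^{2\pi}\frac{r_0^3\,d\theta}{\sqrt{r_0^4+K^2\cos^2\theta}} .
$$
The limit tends to zero as $K\to\infty$. By (4.1), $\inf\mathcal C=0$.

A deformation with zero cost would have $\operatorname{tr}M=0$, and so $E_Y=E_\Sigma=0$. But $E_Y=0$ forces $E_\Sigma=|\Sigma|>0$.

(b) We have $P\ge0$ and $P(J)\ge\frac1{4J}-\frac12$. Since $\int_{\hat D}\hat J=f$, Jensen's inequality gives
$$
\int_YP(\hat J)\ \ge\ \frac{|\hat D|^2}{4f}-\frac12 .
$$
Hence $\mathcal C\le1$ implies $f\ge f_0$ for some $f_0>0$ depending on $\beta$ and $|\hat D|$. By Theorem 1.1,
$$
\|M\|_{\rm Fr}\ge\sqrt3\,f\,\operatorname{dist}\big(0,[\tfrac16,z/R]\big).
$$
The right side has a positive minimum over $f\in[f_0,1]$. ∎

## 5. Conclusion and outlook

In the plane, corrugation lengthens the path of the surface current and can switch the sheet off. In space it can suppress the current in one tangential direction, but the surface energy still dominates the area of the image surface. This gives a lower bound in terms of the enclosed volume. For weak dielectric sheets it singles out the ball among isolated inclusions.

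*Outlook.* The proof uses no compactness argument, but we have not computed $s_0$. The exact range of $s$ in which the isolated ball is optimal remains open; it contains $(0,s_0]$ and is contained in $(0,\frac65]$. For large real $s$, our results place the infimum of $\gamma$ over isolated inclusions between $\frac16$ and $\frac43$. We have not identified optimal shapes for nonreal $z$.

## Appendix A. Proof of estimate (3.4)

We use the notation of Section 3.2. Set $d\mu=|m|\,do$ and $n=m/|m|$, which is defined $\mu$-a.e. Since $|\phi|\le1=|n|$,
$$
\int(1-|\phi|)\,d\mu\le X,\qquad\int|\phi-n|^2\,d\mu\le2X . \tag{A.1}
$$
By (3.2), every bounded Borel function $F$ on $\overline B$ satisfies
$$
\Big|\int_DF\circ\phi-\int_BF\Big|\le2\delta\sup|F| . \tag{A.2}
$$

**Lemma A.1.** *Let $\zeta$ be a Lipschitz vector field with $|\zeta|+|\nabla\zeta|\le\Lambda$. With constants depending only on $\Lambda$,*
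$$
\Big|\int_D\operatorname{div}\zeta\Big|\le\int|\zeta\cdot n|\,d\mu+C\big(\sqrt\Theta\,\|\nabla\zeta\|_{L^2(D)}+\Theta\big), \tag{A.3}
$$
$$
\int|\zeta|^2\,d\mu\le C\big(\|\zeta\|_{H^1(D)}^2+\Theta\big). \tag{A.4}
$$

*Proof.* Estimate (A.3) follows from (2.2), (2.3) and $\kappa\le\Theta$. For (A.4), we use (2.2) again:
$$
\int|\zeta|^2d\mu\le\Lambda^2X+\int|\zeta|^2\phi\cdot n\,d\mu=\Lambda^2X+\int_D\operatorname{cof}(I+\nabla v):\nabla\big(|\zeta|^2\phi\big).
$$
The last integrand is at most $C(1+|\nabla v|^2)(|\zeta|^2+|\nabla\zeta|^2)$. ∎

We need two standard tools.

*Bogovskiĭ's theorem* [4]. Every $F\in L^2(B)$ with mean zero is the divergence of a field $k\in H_0^1(B)^3$ with $\|\nabla k\|_{L^2}\le C\|F\|_{L^2}$.

*Lipschitz truncation* [1, 7]. Let $\Omega$ be $B$ or $B_2$, let $k\in H^1_0(\Omega)^3$, and let $\lambda>0$. There is a $C\lambda$-Lipschitz field that vanishes on $\partial\Omega$ and agrees with $k$ outside a set of measure at most $C\lambda^{-2}\|\nabla k\|_{L^2}^2$.

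After a slight dilation and mollification of this field, the Cauchy–Schwarz inequality gives $\tilde k\in C_c^\infty(\Omega)^3$ with
$$
\|\tilde k\|_{W^{1,\infty}}\le C\lambda,\qquad\|\tilde k\|_{H^1}\le C\|\nabla k\|_{L^2},\qquad\|\nabla(k-\tilde k)\|_{L^1}\le\frac C\lambda\|\nabla k\|_{L^2}^2 . \tag{A.5}
$$

Finally, let
$$
h(y)=\frac{|y|^2-1}{|y|^2+1},\qquad W=\int_{D\triangle B}|h| .
$$
The function $|h|$ is comparable to $\min\{||y|-1|,1\}$.

**Lemma A.2.** *After a translation of $D$, we have $W\le C\Theta$ and*
$$
\Big|\int_Dy\cdot\operatorname{curl}k\Big|\le C\sqrt\Theta\,\|\nabla k\|_{L^2}\qquad\text{for all }k\in H^1_0(B_2)^3 . \tag{A.6}
$$

*Proof.* Translate $D$, together with the functions $\phi$, $T$ and $v$, so that each component of $y-\phi(y)$ has median zero on $D$. This does not change $\Theta$. Define
$$
w_i=\max\{-1,\min\{1,\,y_i-\phi_i\}\}.
$$
Then $|w|+|\nabla w|\le C$. By (3.2), $\|\nabla w\|_{L^2(D)}^2\le11\delta$.

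*Step 1: $\|w\|^2_{L^2(D)}\le C\Theta$.* Fix $i$, and let $\bar w_i$ be the mean of $w_i$ on $D$. Put $g=w_i-\bar w_i$ and $N=\|g\|_{L^2(D)}$. The function $F=g\circ T^{-1}$ on $B$ has mean zero and $L^2$ norm $N$, and $|F|\le2$.

Solve $\operatorname{div}k=F$ by Bogovskiĭ's theorem, and choose $\lambda$ in (A.5) to be a large absolute constant. Then
$$
\int_BF\operatorname{div}\tilde k\ \ge\ N^2-CN^2/\lambda\ \ge\ N^2/2 .
$$
Set $\zeta=g\,(\tilde k\circ\phi)$. By (A.2), both $\tilde k\circ\phi$ and $(\nabla\tilde k)\circ\phi$ have $L^2(D)$ norm at most $C(N+\sqrt\delta)$. The same bound follows for $\nabla\zeta$. Furthermore,
$$
\operatorname{div}\zeta=g\,(\operatorname{div}\tilde k)\circ\phi+g\operatorname{tr}\big[(\nabla\tilde k\circ\phi)(H-I)\big]+(\tilde k\circ\phi)\cdot\nabla g .
$$
By (3.2), the integral of the first term over $D$ is $\int_BF\operatorname{div}\tilde k+O(\delta)$. The integrals of the other two terms are $O(N\sqrt\delta+\delta)$.

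Since $\tilde k$ vanishes on $\partial B$, we have $|\zeta|\le C(1-|\phi|)$. Thus $\int|\zeta|\,d\mu\le CX$ by (A.1). Now (A.3) gives
$$
N^2/2\le C\big(N\sqrt\Theta+\Theta\big),
$$
so $N^2\le C\Theta$. Because $w_i$ has median zero, $|g|\ge|\bar w_i|$ on at least half of $D$. Hence $|D|\,\bar w_i^2\le2N^2$, which completes the step.

We also have $\min\{|y-n|,1\}\le|w|+|\phi-n|$. So (A.4) and (A.1) imply
$$
\int|w|^2\,d\mu+\int\min\{|y-n|,1\}^2\,d\mu\le C\Theta . \tag{A.7}
$$

*Step 2: $W\le C\Theta$.* The function $h$ is negative in $B$ and positive outside. By (A.2),
$$
W=\int_Dh-\int_Bh=\int_D(h-h\circ\phi)+O(\delta).
$$
On the open set where $\max_i|y_i-\phi_i|<1$, we have $w=y-\phi$ and $\operatorname{div}w=3-\operatorname{tr}H$. Outside this set, $|w|\ge1$. Since $h$ is bounded in $C^2$, it follows that
$$
h-h\circ\phi=\nabla h\cdot w+O(|w|^2),\qquad\int_D|\operatorname{div}w|\le\delta+C\int_D|w|^2 .
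$$
Step 1 now gives $W=\int_D\operatorname{div}(hw)+O(\Theta)$ and $\|\nabla(hw)\|_{L^2(D)}\le C\sqrt\Theta$.

Since $h(n)=0$, we have $|h(y)|\le C\min\{|y-n|,1\}$. Thus $\int|hw|\,d\mu\le C\Theta$ by (A.7). Estimate (A.3) with $\zeta=hw$ completes the step.

*Step 3: proof of (A.6).* Let $k\in H_0^1(B_2)^3$ be the Riesz representative of the linear functional in (A.6), and let $N=\|\nabla k\|_{L^2}$ be its norm. Then $\int_Dy\cdot\operatorname{curl}k=N^2$.

Choose $\lambda$ in (A.5) to be a large absolute constant, and set $\zeta=\tilde k\times y$. Then
$$
\int_D\operatorname{div}\zeta=\int_Dy\cdot\operatorname{curl}\tilde k\ \ge\ N^2/2 .
$$
On $B_2$ we have $|\zeta\cdot n|\le|\tilde k|\,|y\times n|\le3|\tilde k|\min\{|y-n|,1\}$. By (A.4) and (A.7),
$$
\int|\zeta\cdot n|\,d\mu\le C\sqrt\Theta\,\sqrt{N^2+\Theta}.
$$
Estimate (A.3) again gives $N^2/2\le C(N\sqrt\Theta+\Theta)$. Hence $N^2\le C\Theta$. ∎

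*Proof of (3.4).* For $0<r\le1$, split $D\triangle B$ at distance $r$ from the unit sphere. This gives $|D\triangle B|\le C(r+W/r)$. Optimizing in $r$ and using $|D\triangle B|\le2|B|$, we obtain $|D\triangle B|^2\le CW\le C\Theta$. ∎

## Appendix B. Proof of estimate (3.5)

The left side of (3.5) is always at most $C$. If $\ell<8$, then $f\ge|B|/512$ and there is nothing more to prove. Let $8\le\ell\le\infty$, and translate $D$ as in Lemma A.2. With $S=\{\frac12<|y|<\frac32\}$, write
$$
1_D=1_B+\rho+\rho',\qquad\rho=(1_D-1_B)1_S,\qquad Q=\rho\;y\otimes y .
$$
On the torus we use the periodizations of these functions. Both $D$ and $B_2$ embed in the torus, so $\|\rho'\|^2\le CW$. The main point is to show that $\Gamma\rho$ is close to $Q$.

*Step 1: an estimate along rays.* For a unit vector $\theta$, the bound $|\rho|\le1$ gives
$$
\Big(\int|\rho(r\theta)|\,dr\Big)^2\le4\int|\rho(r\theta)|\,|r-1|\,dr .
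$$
Apply the Sobolev embedding on the interval $(\frac12,\frac32)$ along each ray, and then the Cauchy–Schwarz inequality in $\theta$. This yields
$$
\int|\rho|\,|k|\le C\sqrt W\,\|k\|_{H^1(B_2)}\qquad\text{for all }k\in H^1(B_2). \tag{B.1}
$$

*Step 2: the rows of $Q$ are almost gradients.* Let $k$ be a vector field on $Y$ with $\nabla k\in L^2$. We take $k$ to have mean zero if $\ell<\infty$, and to lie in $L^6$ if $\ell=\infty$. The scale-invariant Sobolev inequality gives $\|k\|_{H^1(B_2)}\le C\|\nabla k\|$.

Fix $\vartheta\in C_c^\infty(B_2)$ with $\vartheta=1$ on $B_{3/2}$, and put $k'=\vartheta y_ik$. The $i$th row of $Q$ satisfies
$$
\int Q_i\cdot\operatorname{curl}k=\int\rho\;y\cdot\operatorname{curl}k'-\int\rho\;y\cdot(e_i\times k).
$$
The last integral is controlled by (B.1). In the first integral on the right, insert $\rho=1_D-1_B-\rho'$ on $\mathbb R^3$. The term with $1_D$ is controlled by (A.6), and the term with $\rho'$ by $\|\rho'\|^2\le CW$. The term with $1_B$ vanishes, because $y\cdot\operatorname{curl}k'=\operatorname{div}(k'\times y)$ and $k'\times y$ is tangent to $\partial B$. Therefore
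$$
\Big|\int Q_i\cdot\operatorname{curl}k\Big|\le C\sqrt\Theta\,\|\nabla k\| . \tag{B.2}
$$

*Step 3: comparison of $Q$ and $\Gamma\rho$.* For a frequency $\xi\ne0$, let $\theta=\xi/|\xi|$ and $\Pi=I-\theta\otimes\theta$. By duality, (B.2) says that the field with Fourier transform $\widehat Q\,\Pi$ has $L^2$ norm at most $C\sqrt\Theta$. Every symmetric complex matrix $A$ satisfies
$$
|A-(\operatorname{tr}A)\,\theta\otimes\theta|^2\le3\,|A\Pi|^2,
$$
as one checks for $\theta=e_3$. On the torus, the constant mode of $Q$ has $L^2$ norm at most $C\int|\rho|$, which is at most $C\sqrt W$ by (B.1). Plancherel's theorem now gives
$$
\|Q-\Gamma(\operatorname{tr}Q)\|^2\le C\Theta .
$$
Since $\operatorname{tr}Q-\rho=(|y|^2-1)\rho$ has squared norm at most $CW$, we conclude that
$$
\|\Gamma1_D-\Gamma1_B-Q\|^2\le C\Theta . \tag{B.3}
$$

*Step 4: evaluation in $D$.* In $D\cap B$ we have $Q=0$ and $\Gamma_0=\frac13I$. In $D\cap(B_{3/2}\setminus B)$ we have
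$$
\Gamma_0+Q=\frac1{3|y|^3}I-\frac{y\otimes y}{|y|^5}+y\otimes y=\tfrac13I+O(|h|).
$$
The remaining set $D\setminus B_{3/2}$ has measure at most $CW$, and $\Gamma1_B+Q$ is bounded on it. Lemma 3.2 and $h^2\le|h|$ therefore give
$$
\int_D\Big|\Gamma1_B+Q-\frac{1-f}3I\Big|^2\le C\big(W+f^{10/3}\big).
$$
Together with (B.3) and $W\le C\Theta$, this proves (3.5). ∎
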